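# Optimal Strategy Revision Can Be Slower than Myopic Revision: A Worst-Case Analysis in Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barreiro-Gomez and Park derived an optimal strategy revision protocol for population games from a finite-state mean field game. We determine how close it is guaranteed to be to equilibrium at the middle of a horizon $T$. For at least four strategies and any positive $C^2$ revision weights on the closed simplex, the worst-case Nash gap over normalized Lipschitz contractive games is of exact order $T^{-6/7}$. The myopic Smith protocol guarantees $O(1/T)$ on the same class, so foresight weakens the guarantee, and no choice of such weights restores it. For constant weights, a single continuously differentiable game attains the lower bound along a sequence of horizons and initial states, up to an arbitrarily slowly vanishing factor.

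## I. Introduction

Population games (PG) and mean field games (MFG) both describe how many interacting agents choose among strategies. In PG, agents react to current payoffs through a revision protocol [2]. Standard protocols, including Smith's [3], lead to Nash equilibrium in every contractive game [4]. In MFG, agents anticipate the path of the population and optimize against it [5].

Barreiro-Gomez and Park [1] connect the two by charging a weighted quadratic cost for revising. The individually optimal protocol is then a pairwise comparison rule applied to payoffs-to-go. For strongly contractive games with an interior equilibrium, they prove that the state at time $T/2$ tends to that equilibrium. In a simulation of Rock-Paper-Scissors, which is only contractive, their protocol converges faster than Smith's.

The available long-horizon estimates do not say whether this advantage is general. The argument in [1] follows Gomes, Mohr and Souza [6], and its exponential estimate degenerates with the modulus of strong contractiveness. For continuous state spaces, there are exponential estimates in the presence of diffusion [7] and time-averaged estimates under strengthened monotonicity [8]. Convergence at intermediate times is also known when the set of best states does not depend on the population [9]. We know of no sharp pointwise rate for contractive games.

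Our contributions concern the Nash gap, for weights that are positive on the closed simplex. *i)* For $C^1$ weights, the gap at time $T/2$ is $O(T^{-6/7})$ in every Lipschitz contractive game, with no assumption on its equilibria. *ii)* For $C^2$ weights and at least four strategies, we construct for each large $T$ a game attaining this order. *iii)* For constant weights, we combine these games into a single one in which no better exponent holds uniformly over initial states. With Smith's weights, myopic revision therefore has the better worst-case rate.

The upper bound uses the duality identity of Lasry and Lions [5] and Minty's test-point argument [10]. Its acceleration estimate is modeled on the classical theory of $\ddot u\in Au$ for monotone $A$ [11]. That an individual iterate can lag behind an average is known for saddle-point algorithms [12], through a different mechanism.

§II states the problem, and §III presents the results. §IV explains the construction in a four-strategy example, and §V concludes. The two long proofs are in the Appendix.

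## II. Preliminaries and Problem Statement

### A. Population Games

Let $\mathbb S=\{1,\dots,n\}$ be the strategy set, $\Delta\subset\mathbb R^n$ the probability simplex, and $\delta_i$ the $i$-th unit vector. A game is a map $F:\Delta\to\mathbb R^n$. Its *Nash gap*

$$g(x)=\max_{i\in\mathbb S}F_i(x)-x^\top F(x)$$

is nonnegative and vanishes exactly at Nash equilibria.

**Definition 1.** A game is *contractive* if

$$(F(x)-F(y))^\top(x-y)\le-\epsilon\|x-y\|^2,\qquad x,y\in\Delta, \tag{1}$$

holds with $\epsilon=0$, that is, if $-F$ is monotone. It is *strongly contractive* if (1) holds with some $\epsilon>0$. We write $\mathcal F$ for the set of contractive, $1$-Lipschitz games with $\sup\|F\|\le1$. □

Switching rates $\rho_{ij}$ induce the evolutionary dynamics

$$\dot x_i=\sum_j x_j\rho_{ji}-x_i\sum_j\rho_{ij}. \tag{2}$$

Equivalently, for every $f\in\mathbb R^n$,

$$\dot x^\top f=\sum_{i,j}x_i\rho_{ij}(f_j-f_i). \tag{3}$$

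The myopic Smith protocol is $\rho_{ij}=[F_j(x)-F_i(x)]_+$. We will use the following inequality, obtained by comparing the sums term by term:

$$\sum_l[f_l-f_i]_+^2-\sum_l[f_l-f_j]_+^2\ge(f_j-f_i)^2\quad\text{if } f_j\ge f_i. \tag{4}$$

### B. Optimal Strategy Revision and Problem Formulation

In [1], an agent using strategy $i$ earns $F_i(x)$ per unit time and pays $\frac12\sum_jq_{ij}(x)\rho_{ij}^2$ for its switching rates. At time $T$ it receives the payoff of its final strategy.

**Assumption 1.** For $i\ne j$, the weight $q_{ij}$ is positive and $C^1$ on $\Delta$. □

This assumption is in force throughout. Put $a_{ij}=1/q_{ij}$ for $i\neq j$ and $a_{ii}=0$, and define

$$u_{ij}=[v_j-v_i]_+,\qquad h_i=\tfrac12\sum_ja_{ij}(x)u_{ij}^2 .$$

By [1, Theorem 1], optimal revision is described by (2), with $x(0)=x_0\in\Delta$, together with

$$\rho_{ij}=a_{ij}(x)u_{ij},\qquad-\dot v=h+F(x),\qquad v(T)=F(x(T)). \tag{5}$$

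A *solution* is a $C^1$ pair $(x,v)$ satisfying (2) and (5) on $[0,T]$. The next statement is the usual monotonicity argument [5], [6].

**Proposition 1.** For constant weights, fixed $T$ and $F\in\mathcal F$, there is exactly one solution from each $x_0$. It depends continuously on $(F,x_0)$ in the uniform norm. □

*Proof.* Existence for Lipschitz payoffs and this cost is a case of [6, Proposition 4]. For two solutions, (1) and (3) give

$$\frac{d}{dt}(x-x')^\top(v-v')\ge\frac12\sum_{i,j}a_{ij}(x_i+x_i')(u_{ij}-u_{ij}')^2 .$$

The differentiated quantity is zero at time $0$ and nonpositive at time $T$, so the right side vanishes. Thus $x$ and $x'$ solve the same linear equation. This gives $x=x'$ and then $v=v'$.

Since $h\ge0$, with $h_i=0$ where $v_i$ is maximal, we have $|v_i|\le1+T$. Solutions are therefore bounded in $C^1$, and continuity follows from the Arzelà–Ascoli theorem and uniqueness. ∎

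**Main Problem:** Find the order, as $T\to\infty$, of

$$\Gamma(T)=\sup g(x(T/2)),$$

where the supremum is over $F\in\mathcal F$, initial states and solutions.

## III. Convergence Rate of Optimal Strategy Revision

### A. Upper Bound

Our first result needs neither strong contractiveness nor an interior equilibrium. It is proved in Appendix A.

**Theorem 1.** There is a constant $C$, depending only on $n$ and the weights, such that every solution for every $F\in\mathcal F$ satisfies

$$g(x(t))\le C\min\{t,T-t\}^{-6/7},\qquad0<t<T.$$

□

### B. Matching Lower Bounds

The lower bounds all come from one construction, carried out in Appendix B. We write $\|A\|_{C^1}=\sup\|A\|+\sup\|DA\|$.

**Proposition 2.** Let $n\ge4$ and let the weights be $C^2$. There are an antisymmetric matrix $M$ with $\|M\|\le1/2$, a state $o$ with $Mo=0$, a vector $\mathbf e$, and $\sigma_0>0$ with the following property. Write

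$$\Sigma_\sigma=\{o+\alpha\mathbf e:0\le\alpha\le5\sigma/4\}.$$

For each $\sigma\in(0,\sigma_0]$ there is $c_\sigma>0$ such that, for every large $T$, there are a monotone $C^1$ map $A:\mathbb R^n\to\mathbb R^n$ and a solution for the game $F(x)=Mx-A(x)$ satisfying:

*i)* $g(x(T/2))\ge c_\sigma T^{-6/7}$;

*ii)* $\|A\|_{C^1}$ and $\max_t\operatorname{dist}(x(t),\Sigma_\sigma)$ tend to zero as $T\to\infty$;

*iii)* $A$ vanishes on a neighborhood of $\Sigma_{\sigma/2}$. □

For large $T$ these games belong to $\mathcal F$. Together with Theorem 1, this solves the main problem.

**Theorem 2.** Let $n\ge4$ and let the weights be $C^2$. There are $c,C>0$ such that, for all large $T$,

$$cT^{-6/7}\le\Gamma(T)\le CT^{-6/7}.$$

The lower bound is attained by $C^1$ games. □

For constant weights, the hypotheses of [1, Theorem 2] do not improve the uniform rate.

**Corollary 1.** For constant weights, Theorem 2 remains true if the supremum is restricted to interior initial states and to strongly contractive $C^1$ games in $\mathcal F$ with an interior equilibrium. □

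*Proof.* The game in Proposition 2 has $F(o)=0$. For an interior state $\hat x$, consider

$$\hat F(x)=F(x)-F(\hat x)-\epsilon(x-\hat x).$$

This game is strongly contractive and has $\hat x$ as an equilibrium. As $\hat x\to o$ and $\epsilon\downarrow0$, it eventually lies in $\mathcal F$ and converges uniformly to $F$. Apply Proposition 1, also moving $x_0$ slightly into the interior. ∎

So far the game depends on the horizon. The next result removes that dependence.

**Theorem 3.** Let $n\ge4$, let the weights be constant, and let $\phi$ be a positive function with $\phi(T)\to0$. There are a $C^1$ game $F\in\mathcal F$, horizons $T_m\to\infty$ and interior initial states $x_0^m$ whose solutions satisfy

$$g(x^m(T_m/2))\ge\phi(T_m)\,T_m^{-6/7}\qquad\text{for all }m.$$

□

*Proof.* Apply Proposition 2 with $\sigma_m=2^{-m}\sigma_0$, $m\geq1$. We choose horizons $T_m$, maps $A_m$ and tolerances $\kappa_m>0$ inductively. Take $T_m\ge m$ so large that:

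- $\phi(T_m)<c_{\sigma_m}$;
- $\|A_m\|_{C^1}\le2^{-m}\min\{1/2,\kappa_1,\dots,\kappa_{m-1}\}$;
- $A_1,\dots,A_{m-1}$ vanish along the $m$-th path.

The last requirement can be met because $\Sigma_{\sigma_m}\subset\Sigma_{\sigma_j/2}$ for $j<m$.

The $m$-th path is then the solution for the game $Mx-\sum_{j\le m}A_j(x)$, and its gap at time $T_m/2$ exceeds $\phi(T_m)T_m^{-6/7}$. By Proposition 1, there is $\kappa_m>0$ such that this inequality survives changes of size at most $\kappa_m$ in the initial state and in the game, within $\mathcal F$.

Finally, $F(x)=Mx-\sum_jA_j(x)$ is $C^1$ and belongs to $\mathcal F$, and $\sum_{j>m}\|A_j\|_{C^1}\le\kappa_m$ for every $m$. ∎

### C. Comparison with Myopic Revision

The benchmark below is a direct consequence of the Lyapunov function of [3], [4]. We include its short proof for completeness.

**Proposition 3.** In a Lipschitz contractive game, the myopic Smith dynamics satisfy $g(x(t))\le2\sqrt n/t$. □

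*Proof.* Let $\Psi=\sum_{i,j}x_i\rho_{ij}^2$. By (1), (3), (4) and Hölder's inequality, almost everywhere,

$$\dot\Psi\le2\dot x^\top\tfrac{d}{dt}F(x)-\sum_{i,j}x_i\rho_{ij}^3\le-n^{-1/2}\Psi^{3/2}.$$

Hence $\sqrt\Psi\le2\sqrt n/t$. Also $g=\sum_ix_i\max_j\rho_{ij}\le\sqrt\Psi$. ∎

**Remark 1.** Take $q_{ij}=1$ and $\phi(T)=1/\log(2+T)$ in Theorem 3. In the same game, from the same initial states and at the same times, the gap of optimal revision is at least a constant times $T_m^{1/7}/\log T_m$ times the gap of Smith's protocol. □

## IV. Illustrative Example

For $n=4$ and $q_{ij}=1$, the matrix in Proposition 2 gives, up to a constant factor, the zero-sum game

$$Mx=(-x_4,\;2x_4,\;-x_4,\;x_1-2x_2+x_3)^\top .$$

Every state with $x_4=0$ and $x_2=1/3$ is an equilibrium. The perturbation $A$ makes the population drift from strategy 3 to strategy 1, close to this segment and on the side where strategy 4 is inferior. Around time $T/2$, the path swerves across the segment by a distance of order $w$, for a time of order $\tau$. Strategy 4 is then the best reply by a margin of order $w$, yet nobody adopts it.

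The following informal calculation explains the exponent. The proofs do not rely on it.

*Contractiveness limits the swerve.* The swerve requires transverse payoff differences of order $w/\tau^2$, which contribute $+w^2/\tau^2$ to the left side of (1). The drift involves payoff differences of order $T^{-2}$ over a distance $\tau/T$, so it can offset $\tau/T^3$. This requires $w\lesssim(\tau/T)^{3/2}$.

*Agents must prefer to ignore the opportunity.* Adopting strategy 4 gains about $w\tau$. Holding it afterwards and paying to leave costs about $\sqrt w$. This requires $w\lesssim\tau^{-2}$.

The two constraints meet at $\tau=T^{3/7}$ and $w=T^{-6/7}$.

## V. Conclusions

With at least four strategies and positive $C^2$ weights, the worst-case midpoint Nash gap of optimal revision in normalized contractive games has order $T^{-6/7}$. The loss relative to Smith's protocol arises because forward-looking agents rationally pass up short-lived advantages.

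The initial state in Theorem 3 varies with the horizon, and we have not determined the rate when both the game and the initial state are fixed. The sharp exponent for $n\le3$ is also left open. Assumption 1 excludes the replicator, projection and migration-constrained weights of [1].

## Appendix

### A. Proof of Theorem 1

Fix $t_*\in(0,T)$ and put $d=\min\{t_*,T-t_*\}$. Since $g\le2$, we may assume that $d$ is large. Constants depend only on $n$ and the weights. The functions $\dot x$, $\dot v$ and $u_{ij}$ are Lipschitz in time, and identities involving their derivatives hold almost everywhere.

Let $u_i=\max_jv_j-v_i$ and $u=(u_i)_i$, so that $h_i$ is comparable to $u_i^2$. Define

$$H=\tfrac12\sum_{i,j}x_iu_{ij}^2,\qquad N=\sum_{i,j}x_ia_{ij}\dot u_{ij}^2,\qquad S=\sum_ix_iu_i^3 .$$

**Step 1: A regret bound.** By (3), $\dot x^\top v=2x^\top h$. Hence, for fixed $y\in\Delta$,

$$\frac{d}{dt}(x-y)^\top v=(x+y)^\top h+F(x)^\top(y-x).$$

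For a Lipschitz function $\eta$ vanishing at $0$ and $T$, put

$$\mathcal R(y)=\int\eta^2F(x)^\top(y-x)\,dt.$$

Integrating by parts and using $(x-y)^\top v=-(x-y)^\top u$ gives

$$\mathcal R(y)+\int\eta^2(x+y)^\top h=2\int\eta\dot\eta\,(x-y)^\top u. \tag{6}$$

Since $|(x-y)^\top u|\le C\sqrt{(x+y)^\top h}$, Young's inequality yields

$$\mathcal R(y)+\tfrac12\int\eta^2(x+y)^\top h\le C\int\dot\eta^2. \tag{7}$$

If $y$ is a Nash equilibrium, then $F(x)^\top(y-x)\ge F(y)^\top(y-x)\ge0$, so $\mathcal R(y)\ge0$. A trapezoidal $\eta$ therefore gives

$$I:=\int_{|t-t_*|\le3d/4}H\le C/d. \tag{8}$$

**Step 2: Speed and acceleration.** We show that

$$\max_{|t-t_*|\le d/2}\left(H+\|\dot x\|^2\right)\le Cd^{-2},\qquad\int_{|t-t_*|\le d/2}\|\ddot x\|^2\le Cd^{-3}. \tag{9}$$

The flow from $i$ to $j$ is at most $Cx_iu_i$, and it vanishes unless $u_j\le u_i$. Thus

$$\sum_i|\dot x_i|u_i^k\le C\sum_ix_iu_i^{k+1},\qquad k=0,1,2. \tag{10}$$

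In particular, $\|\dot x\|+|\dot a_{ij}|\le C\sqrt H$. Differentiating the flows and using (10) with $k=1$ also gives

$$\|\ddot x\|\le C(\sqrt N+H). \tag{11}$$

By (3) and (4),

$$\dot H\le\sum_{i,j}x_iu_{ij}\dot u_{ij}-\tfrac12\sum_{i,j}x_ia_{ij}u_{ij}^3\le C\sqrt{HN}-cS. \tag{12}$$

Let $W=\dot x^\top\dot v=\sum_{i,j}x_ia_{ij}u_{ij}\dot u_{ij}$. In $\dot W=\ddot x^\top\dot v+\dot x^\top\ddot v$, the terms $\dot x_ia_{ij}u_{ij}\dot u_{ij}$ cancel, leaving

$$\dot W=N+\sum_{i,j}x_i\dot a_{ij}u_{ij}\dot u_{ij}-\tfrac12\sum_{i,j}\dot x_i\dot a_{ij}u_{ij}^2-\dot x^\top\tfrac{d}{dt}F(x).$$

By contractiveness and (10),

$$\dot W\ge N-CH\sqrt N-C\sqrt H\,S.$$

Multiplying (12) by $\sqrt H$ bounds the last term. For a suitable constant $C_1$, the function $Z=W-C_1H^{3/2}$ then satisfies

$$\dot Z\ge\tfrac12N-CH^2,\qquad|Z|\le C\left(\sqrt{HN}+H^{3/2}\right). \tag{13}$$

Choose $0\le\eta\le1$ supported in $|t-t_*|\le3d/4$, equal to $1$ on $|t-t_*|\le d/2$, with $|\dot\eta|\le C/d$. Put $J=\int\eta^4N$ and $L=\max\eta^2H$. Integrating (13) against $\eta^4$ gives

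$$J\le C\left(d^{-1}\sqrt{IJ}+d^{-1}\sqrt L\,I+LI\right).$$

Integrating the upper bound on $\frac{d}{dt}(\eta^2H)$ supplied by (12) gives

$$L\le C\left(\sqrt{IJ}+I/d\right).$$

By (8), the finite numbers $\hat J=d^3J$ and $\hat L=d^2L$ satisfy

$$\hat J\le C(\hat J^{1/2}+\hat L^{1/2}+\hat L),\qquad\hat L\le C(\hat J^{1/2}+1).$$

Both are therefore bounded by a constant. With (11), this proves (9).

**Step 3: Regret against a local average.** Put $\tau=d^{3/7}$ and $w=\tau^{-2}=(\tau/d)^{3/2}$. By (9) and the Cauchy–Schwarz inequality,

$$\|x(t)-x(t_*)-(t-t_*)\dot x(t_*)\|\le Cw,\qquad|t-t_*|\le3\tau. \tag{14}$$

Now take $\eta$ even about $t_*$ and supported in $|t-t_*|\le\tau$, with $\int\eta^2=1$ and $\int\dot\eta^2\le Cw$. Let $\bar x=\int\eta^2x$. By symmetry and (14), $\|\bar x-x(t_*)\|\le Cw$. We claim that

$$\mathcal R(\bar x)\le Cw^2. \tag{15}$$

Since $x_i(t_*\pm3\tau)\ge0$, (14) gives $3\tau|\dot x_i(t_*)|\le x_i(t_*)+Cw$. On the support of $\eta$ it follows that

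$$|x_i-\bar x_i|\le\bar x_i/3+C_2w.$$

We bound the right side of (6), with $y=\bar x$, one coordinate at a time.

If $\bar x_i\le6C_2w$, then $|x_i-\bar x_i|^2\le Cw(x_i+\bar x_i)$, so

$$2|\eta\dot\eta|\,|x_i-\bar x_i|u_i\le\eta^2(x_i+\bar x_i)h_i+Cw\dot\eta^2 .$$

The first term is absorbed by the left side of (6). The second integrates to at most $Cw^2$.

If $\bar x_i>6C_2w$, then $|x_i-\bar x_i|\le\bar x_i/2\le x_i$. By (9) we also have $|x_i-\bar x_i|\le C\tau/d$. Hence

$$|x_i-\bar x_i|u_i\le C\sqrt{\tau/d}\,\sqrt{x_iu_i^2}\le C\tau^{1/2}d^{-3/2}.$$

As $\int|\eta\dot\eta|\le C/\tau$, this coordinate contributes at most $C\tau^{-1/2}d^{-3/2}=Cw^2$. This proves (15).

**Step 4: The test point.** Fix $k\in\mathbb S$ and let $y=(1-w)\bar x+w\delta_k$. The function $\mathcal R$ is affine, and $\mathcal R(\delta_k)\le Cw$ by (7). With (15), this gives $\mathcal R(y)\le Cw^2$. On the other hand, contractiveness gives

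$$\mathcal R(y)\ge\int\eta^2F(y)^\top(y-x)=w\,F(y)^\top(\delta_k-\bar x).$$

Thus $F(y)^\top(\delta_k-\bar x)\le Cw$. Both $y$ and $\bar x$ lie within $Cw$ of $x(t_*)$, so

$$F(x(t_*))^\top(\delta_k-x(t_*))\le Cw=Cd^{-6/7}.$$

Maximizing over $k$ completes the proof. ∎

### B. Proof of Proposition 2

We prescribe a path on the face spanned by the first three strategies and compute the payoffs that produce it. We then extend these payoffs to a contractive game and check that nobody leaves the face.

**Step 1: Geometry.** Let $o=(\delta_1+\delta_2+\delta_3)/3$, and let $E$ be the plane spanned by $\delta_1-\delta_2$ and $\delta_2-\delta_3$. For $x\in o+E$ near $o$, put

$$K(x)=\sum_{i<j\le3}x_ja_{ji}(x)(\delta_i-\delta_j)(\delta_i-\delta_j)^\top .$$

This matrix is positive definite on $E$. Its inverse on $E$, denoted $G(x)$, is $C^2$ in $x$. Whenever

$$v_1>v_2>v_3>\max_{k\ge4}v_k, \tag{16}$$

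the forward equation on this face is $\dot x=K(x)v$, and

$$h_j=\tfrac12\sum_{i<j}a_{ji}(x)(v_i-v_j)^2,\qquad j\le3. \tag{17}$$

Set $\mathbf e=-K(o)(\delta_1-\delta_3)$. Fix $\sigma_0$ so small that, on a neighborhood of $\Sigma_{\sigma_0}$ in $o+E$, we have $x_1,x_2,x_3>0$ and the first three entries of $-G(x)\mathbf e$ are strictly decreasing.

Choose $\zeta\in E$ with $\zeta^\top\mathbf e=0$ and $\|\zeta\|=1/(4\sqrt n)$. With $\mathbf m=\sum_{k\ge4}\delta_k$, define

$$M=\mathbf m\zeta^\top-\zeta\mathbf m^\top .$$

Then $\|M\|\le1/2$ and $Mo=0$. Given $\sigma$, put

$$x^\circ=o+\sigma\mathbf e,\qquad\mathbf f=\frac{K(x^\circ)\zeta}{\zeta^\top K(x^\circ)\zeta}.$$

Then $\zeta^\top\mathbf f=1$ and $\mathbf e^\top G(x^\circ)\mathbf f=0$.

We choose a small $\lambda\le\sigma/20$, then a small $\varepsilon>0$, and finally a large $T$. Constants in $O(\cdot)$, $\asymp$ and $C$ may depend on $\lambda$, but not on $\varepsilon$ or $T$. Constants in $O_0(\cdot)$ are also independent of $\lambda$. The scales are

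$$\tau=T^{3/7},\quad w=T^{-6/7},\quad\ell=T^{-4/7},\quad\mu=\ell/w=T^{2/7},\quad\Lambda=\ell/w^2=T^{8/7}.$$

Define coordinates $(s,y)$ on $o+E$ by

$$x=x^\circ+s\mathbf e+(y-\varepsilon w)\mathbf f.$$

Extend them to affine functions on $\mathbb R^n$ with gradients in $E$. Then $y=\zeta^\top x+\varepsilon w$.

**Step 2: The path.** Let $\theta=(t-T/2)/\tau$, and call $\{|\theta|\le1\}$ the *window*. Fix a smooth $b:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$. Define $y_0=2\varepsilon w\,b(\theta)$, and define $s_0$ by

$$\ddot s_0=\lambda T^{-2}(3-t/T-\tanh\theta),\qquad\dot s_0(T)=-\ddot s_0(T),\qquad s_0(T/2)=0.$$

Then $|s_0|\le3\lambda$, and

$$1\le\frac{\ddot s_0}{\lambda T^{-2}}\le4,\qquad1\le\frac{-\dot s_0}{\lambda T^{-2}(1+T-t)}\le4,$$

$$B:=-\frac{d^3s_0}{dt^3}=\lambda T^{-2}\left(T^{-1}+\tau^{-1}\operatorname{sech}^2\theta\right).$$

Let $X(t)\in o+E$ have coordinates $(s_0,y_0)$. With $\Pi$ the orthogonal projection onto $E$ and $h$ given by (17), put

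$$Q(x,\dot x)=(DG(x)[\dot x])\dot x+\Pi h(x,G(x)\dot x).$$

This is quadratic in $\dot x$, with $C^1$ coefficients. Our path is

$$x(t)=X(t)+\tfrac12(T-t)^2\mathbf k,\qquad\mathbf k=-K(X(T))\,Q(X(T),\dot X(T))=O(T^{-4}).$$

The small correction serves only to meet the terminal condition. The path stays within $O(w)$ of $\Sigma_\sigma$.

For $i\le3$, define

$$v_i=(G(x)\dot x)_i+\tfrac13\int_t^T(h_1+h_2+h_3),$$

where $h$ is evaluated at $(x,G(x)\dot x)$ using (17). Also put

$$\mathcal A(t)=G(x)\ddot x+Q(x,\dot x)\in E.$$

These definitions and the choice of $\mathbf k$ give, for $i\le3$,

$$\dot x=K(x)v,\qquad-\dot v_i=h_i-\mathcal A_i,\qquad v_i(T)=-\mathcal A_i(T). \tag{18}$$

Along the path, $\dot s<0$ and $\dot y/\dot s\to0$ uniformly as $T\to\infty$. By the choice of $\sigma_0$, it follows that

$$v_1>v_2>v_3,\qquad|v_i|\le CT^{-2}(1+T-t)\quad(i\le3). \tag{19}$$

**Step 3: Payoffs along the path.** Put $P=\mathbf e^\top\mathcal A$, $R=\mathbf f^\top\mathcal A$ and $\gamma=\mathbf e^\top G(x)\mathbf e$.

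Outside the window, $\dot x=O_0(\lambda/T)$, $\ddot x=\ddot s_0\mathbf e+\mathbf k$, and the third derivative of $x$ is $-B\mathbf e$. Therefore

$$P=\gamma\ddot s_0+O_0(\lambda^2T^{-2}),\qquad\dot P=-\gamma B+O_0(\lambda^2T^{-3}),$$

$$R=O(T^{-2}),\qquad\dot R=O(B).$$

Inside the window, $y^{(j)}=O(\varepsilon w\tau^{-j})$ for $0\le j\le3$, and $B\asymp T^{-17/7}$. Moreover $\|x-x^\circ\|=O(\ell)$, so $\mathbf e^\top G(x)\mathbf f=O(\ell)$. Therefore

$$P=\gamma\ddot s_0+O_0(\lambda^2T^{-2})+O(T^{-16/7}),\qquad\dot P=-\gamma B+O(T^{-19/7}),$$

$$R=O(\varepsilon T^{-12/7}),\qquad\dot R=O(\varepsilon T^{-15/7}).$$

Since $B\ge\lambda T^{-3}$, we can fix $\lambda$ so small that, on all of $[0,T]$,

$$P\asymp T^{-2},\qquad-\dot P\asymp B. \tag{20}$$

**Step 4: A monotone extension.** Define

$$\omega(y)=\ell\sqrt{1+y^2/w^2},\qquad\xi=s+\omega(y).$$

Then $|\omega'|\le\min\{\mu,\Lambda|y|\}$ and $0<\omega''\le\Lambda$, with $\omega''\ge\Lambda/3$ for $|y|\le w$.

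Along the path, $\omega'\dot y=O(\varepsilon^2/T)$ in the window. Outside it, $|\omega'|\le1$ and $\dot y=O(T^{-4}(T-t))$. For small $\varepsilon$, we conclude that

$$-\dot\xi\asymp T^{-2}(1+T-t).$$

Thus $\xi$ parametrizes the path, with range inside $[-4\lambda,4\lambda]$. Define $C^1$ functions $p,r$ on that range by

$$p(\xi(t))=P(t),\qquad r(\xi(t))=R(t)-P(t)\omega'(y(t)).$$

Then $p\asymp T^{-2}$, $p'=\dot P/\dot\xi>0$, and

$$r'=\frac{\dot R-\dot P\omega'-P\omega''\dot y}{\dot\xi}.$$

In the window, Step 3 gives

$$p'\asymp T^{-10/7},\qquad r=O(\varepsilon T^{-12/7}),\qquad r'=O(\varepsilon T^{-8/7}).$$

Consequently, in the window,

$$|r|\le C\varepsilon\mu p,\qquad r'^2\le C\varepsilon^2\Lambda pp'. \tag{21}$$

Outside the window, Step 3 gives $|r|\le Cp$ and $|r'|\le Cp'$. Also $p'=O(T^{-10/7})$ for $t\le3T/4$. For $t\ge3T/4$ we have $B=O(T^{-3})$, so $p'=O(1/T)$. Hence, outside the window,

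$$0\le p\le CT^{-2},\quad p'\ge0,\quad p'+|r'|\le C/T,\quad|r|\le Cp,\quad r'^2\le CTpp'. \tag{22}$$

We extend $p,r$ to $C^1$ functions on $\mathbb R$ while preserving (22). At each end of the range, continue $(p',r')$ by its endpoint value times a linear ramp from $1$ to $0$. Make the ramp shorter than $\lambda$, and so short that $p$ and $r$ change by at most half the endpoint value of $p$. Beyond the ramps, continue $p$ and $r$ by constants.

On the left, replace these constants $(p_1,r_1)$ by $(p_1\psi,r_1\psi^2)$. Here $\psi$ is a fixed smooth nondecreasing function, equal to $0$ for $\xi\le-6\lambda$ and to $1$ for $\xi\ge-5\lambda$. Then

$$r'^2=4r_1^2\psi^2\psi'^2\le Cp_1^2\psi\psi'=Cpp',$$

so (22) persists.

Since $T=o(\Lambda)$, (21) and (22) show that, for small $\varepsilon$ and large $T$,

$$|r|\le\mu p/18,\qquad r'^2\le\Lambda pp'/2\qquad\text{on }\mathbb R. \tag{23}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $|\chi'|\le3$. Define the $E$-valued $C^1$ map

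$$A=p(\xi)\nabla\xi+r(\xi)\chi(y/w)\zeta .$$

On the path, $\chi=1$, $\mathbf e^\top A=P$ and $\mathbf f^\top A=R$. Hence $A(x(t))=\mathcal A(t)$.

For $z\in\mathbb R^n$, put $\alpha=z^\top\nabla\xi$ and $\beta=z^\top\zeta$. Then

$$z^\top DA\,z=p'\alpha^2+r'\chi\,\alpha\beta+\left(p\omega''+r\chi'/w\right)\beta^2 .$$

For $|y|\ge w$, both $\chi$ and $\chi'$ vanish, so this is nonnegative. For $|y|\le w$, (23) shows that the last coefficient is at least $\Lambda p/6$ and that the discriminant is nonpositive. Thus $A$ is monotone. Furthermore,

$$\|A\|=O(T^{-12/7}),\qquad\|DA\|\le C\left(p'\mu^2+p\Lambda+|r'|\mu+|r|/w\right)=O(T^{-3/7}),$$

which completes *ii)*. On $\Sigma_{\sigma/2}$ we have $\xi\le-3\sigma/8+2\ell<-6\lambda$, which proves *iii)*.

**Step 5: The remaining strategies stay unused.** Along the path, the game $F(x)=Mx-A(x)$ has payoffs

$$F_i=-\mathcal A_i\quad(i\le3),\qquad F_k=\pi(t):=y(t)-\varepsilon w\quad(k\ge4).$$

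We have $\pi(T)=-\varepsilon w$. Also $\pi\le\frac54\varepsilon w$ everywhere, and $\pi\le-\frac34\varepsilon w$ when $|\theta|\ge1$.

With $x,v_1,v_2,v_3$ fixed, define $(v_k)_{k\ge4}$ by solving their equations in (5) backward from $v_k(T)=\pi(T)$. We bound these values by a barrier.

Let $U_0$ equal $\varepsilon/\tau$ before the window, increase with slope $2\varepsilon w$ across it, and equal $5\varepsilon/\tau$ afterwards. Put

$$U(t)=\min\left\{U_0(t),\ \tfrac12\varepsilon w(1+T-t)\right\}.$$

The second term is the smaller one only within $10\tau$ of time $T$. The right derivative of $U$ therefore satisfies

$$\dot U\ge\pi+\tfrac14\varepsilon w.$$

By (19), $|v_i|<U$ for $i\le3$.

We claim that $v_k<-U$ for all $k\ge4$. This holds at time $T$. If it fails somewhere, let $t_1$ be the latest time at which $v_k=-U$ for some $k\ge4$. At that time, only strategies $1,2,3$ have larger values than $k$. For small $\varepsilon$,

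$$h_k\le CU^2\le C\varepsilon^2w<\tfrac14\varepsilon w.$$

The right derivative of $v_k+U$ at $t_1$ is then $-\pi-h_k+\dot U>0$. This contradicts $v_k+U<0$ after $t_1$, and proves the claim.

Since $-\dot v_k\ge\pi$, these values are also bounded below, so they exist on all of $[0,T]$. The ordering (16) thus holds throughout, and (18) shows that $(x,v)$ solves the full system. Finally,

$$g(x(T/2))\ge\pi(T/2)+x(T/2)^\top\mathcal A(T/2)=\varepsilon w+O(T^{-12/7}).$$

This proves *i)* with $c_\sigma=\varepsilon/2$. ∎
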